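\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\rT}{{\rm T}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\toP}{\xrightarrow{\ \PP\ }}

\title{Asymptotic behaviour of posterior differential entropies\\ in regular Bayesian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian estimation of a $d$-dimensional parameter in a regular model, that is, a model continuously differentiable in quadratic mean. For binary trials with the uniform prior, Kelbert and Mozgunov showed that the standardized posterior approaches the Gaussian law weakly, in differential entropy and in Kullback--Leibler divergence. We determine exactly when this happens in an arbitrary regular model, for priors with finite entropy and variance, under a tail condition that is void for compactly supported priors. It happens if and only if the prior, conditioned on shrinking balls around the true value, becomes uniform in relative entropy. This is the case at almost every true value. The likelihood need not be smooth or bounded.

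In the second part we find the asymptotics of the weighted Shannon, R\'enyi and Tsallis entropies for a general class of weights. If the score has uniformly integrable moments of order $m\ge2$, which is automatic for $m=2$, the Gaussian asymptotics hold for every order $\nu$ with $(d-m)\nu\le d$.

In the third part we show that this range of orders is exact, and that differentiability in quadratic mean at every point does not suffice even for Shannon's entropy.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $Z$ be a random variable (RV) with values in an open set $\Theta\subset\R^d$ and with prior probability density function (PDF) $w$, extended by zero outside $\Theta$. Given $Z=\theta$, the observations $X_1,X_2,\dots$ are independent with PDF $p_\theta(x)$ relative to a $\sigma$-finite measure $\mu$, where $p_\theta(x)$ is jointly measurable. Denote by $Z^{(n)}$ a RV with the posterior PDF
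\begin{equation}
f_n(\theta)=\frac{w(\theta)\prod_{i=1}^np_\theta(X_i)}{\int w(t)\prod_{i=1}^np_t(X_i)\dd t}.
\label{pdf}
\end{equation}
We study $f_n$ when the data come from $p_\alpha$, where $\alpha\in\Theta$ lies in the support of $w$. The symbols $\PP$ and $\E$ refer to this law, and $\E_\theta$ refers to sampling from $p_\theta$.

For PDFs $f,g$ on $\R^d$, put $h(f)=-\int f\log f$ and $\D(f\|g)=\int f\log(f/g)$. For a weight $\phi\ge0$ with $\int\phi f=1$ and an order $\nu\in(0,\infty)\setminus\{1\}$, the weighted Shannon, R\'enyi and Tsallis entropies are
\begin{equation}
h^\phi(f)=-\int\phi f\log f,\qquad
H^\phi_\nu(f)=\frac{\log\int\phi f^\nu}{1-\nu},\qquad
S^\phi_\nu(f)=\frac{1-\int\phi f^\nu}{\nu-1}.
\end{equation}
The superscript is dropped when $\phi\equiv1$. The standard Gaussian PDF on $\R^d$ is denoted by $\varphi$.

Kelbert and Mozgunov \cite{KM} considered binary trials with the uniform prior and $\lfloor\alpha n\rfloor$ successes. Their Theorem 1 states that the standardized posterior tends to $\varphi$ weakly, that its entropy tends to $h(\varphi)$, and that its divergence from $\varphi$ tends to zero. They also computed the weighted entropies for a weight proportional to $p^{\gamma\sqrt n}(1-p)^{(1-\gamma)\sqrt n}$. Their entropy computations rest on explicit Beta integrals. We ask for which models, priors and orders these conclusions remain true.

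The following two conditions are assumed throughout, unless stated otherwise.
\begin{itemize}
\item[\textbf{(R)}] The map $\theta\mapsto s_\theta=\sqrt{p_\theta}$ from $\Theta$ to $L^2(\mu)$ is one-to-one and continuously differentiable. The Fisher information $I(\theta)=4\int\dot s_\theta\dot s_\theta^{\rT}\dd\mu$ is non-singular.
\item[\textbf{(W)}] $\int(|\theta|^2+\log^+w)\,w\dd\theta<\infty$. There are a compact set $K\subset\Theta$ and $c>0$ such that, on events of probability tending to one, $\prod_{i\le n}p_\theta(X_i)/p_\alpha(X_i)\le e^{-cn}$ for all $\theta\notin K$ with $w(\theta)>0$.
\end{itemize}
Condition (R) is the usual definition of an identifiable regular model \cite[Section 2.1]{BKRW}. The second half of (W) is void if $w$ has compact support in $\Theta$, and it holds under Wald's consistency conditions \cite{Wolf}. We enlarge $K$ so that $\alpha$ is an interior point.

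The denominator of (\ref{pdf}) is a.s.\ finite, by Fubini's theorem. It is also a.s.\ positive. Indeed, the set where it vanishes is null under $w$-almost every $\theta$, hence under $\alpha$ by continuity.

Since $s_\theta\ge0$, the derivative $\dot s_\theta$ vanishes a.e.\ on $\{s_\theta=0\}$. Thus $\dot s_\theta=\frac12\ell_\theta s_\theta$, where the score $\ell_\theta$ satisfies $\E_\theta\ell_\theta=0$. Put
\begin{equation}
I=I(\alpha),\qquad\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\ell_\alpha(X_i),\qquad
\tilde Z^{(n)}=\sqrt n\,I^{1/2}(Z^{(n)}-\alpha)-I^{-1/2}\Delta_n,
\end{equation}
and let $\tilde f_n$ be the PDF of the standardized RV $\tilde Z^{(n)}$ given the data.

\textit{The first part} of the paper (Sections 2 and 3) concerns Shannon's entropy. Let $B_r$ be the ball of radius $r$ centred at $0$, let $\bar w(r)$ be the average of $w$ over $\alpha+B_r$, and put $\Phi(t)=t\log t-t+1\ge0$. The divergence between the prior conditioned on this ball and the uniform law on it is
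\begin{equation}
\delta(r)=\frac1{|B_r|}\int_{\alpha+B_r}\Phi\Big(\frac{w(\theta)}{\bar w(r)}\Big)\dd\theta .
\end{equation}
We call $w$ \textit{flat} at $\alpha$ if $\delta(r)\to0$ as $r\to0$. Theorem \ref{shannon} shows that the three conclusions of \cite[Theorem 1]{KM} hold if and only if $w$ is flat at $\alpha$.

\textit{The second part} (Section 4) concerns the weighted entropies of all orders. For $m\ge2$ we use the moment condition
\begin{itemize}
\item[\textbf{(M$_m$)}] $\E_\theta[\,|\ell_\theta|^m;\,|\ell_\theta|>N]\to0$ as $N\to\infty$, uniformly on compact subsets of $\Theta$.
\end{itemize}
Condition (M$_2$) follows from (R), see Remark \ref{mtwo}. Theorem \ref{weighted} gives the Gaussian asymptotics when
\begin{equation}
(d-m)\,\nu\le d .
\label{range}
\end{equation}
So regularity alone covers all orders if $d\le2$, and all $\nu\le d/(d-2)$ if $d\ge3$. Theorem \ref{binary} specializes the results to binary trials with a non-random number of successes.

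\textit{The third part} (Section 5) shows that (\ref{range}) is the exact range, and that continuity of the derivative cannot be dropped from (R).

The classical Bernstein--von Mises theorem of Le Cam \cite[Theorem 10.1]{vdV} gives convergence in total variation, which does not control entropy. The closest result to Theorem \ref{shannon} is due to Clarke \cite{Clarke}, who proved convergence in relative entropy, in probability and in mean, for smooth likelihoods and priors. Rates of convergence are available under bounds on higher derivatives of the log-likelihood \cite{Deh,Kats}. Smoothness was recently removed for log-concave posteriors, with convergence in total variation \cite{Brunel}. The entropic limit theorem of \cite{BD} concerns the maximum likelihood estimator in smooth one-dimensional models. The weighted Shannon entropy has been computed for Dirichlet posteriors \cite{MJ} and for Gaussian ones \cite{CM}. Those two papers also allow weights that grow faster than ours.

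Our method builds on that of Ibragimov and Has'minskii \cite{IH}. They bound the increments of the $m$-th root of the likelihood ratio and obtain locally uniform convergence when $m>d$. In that range, and for continuous priors, our conclusions are close to what their theory gives. When $m\le d$, the likelihood may be unbounded. For example, the location family generated by a PDF proportional to $|y|^{-a}e^{-|y|^2}$, $0<a<d-2$, satisfies (R), although its likelihood has a pole at every observation. We therefore work with the Sobolev inequality, up to and including its critical exponent.

To our knowledge, the criterion on the prior, entropic convergence under (R), and the threshold (\ref{range}) are new. There is no such threshold for sums of independent RVs, where finiteness of the Shannon entropy suffices \cite{Barron} and one criterion serves all R\'enyi orders $\nu>1$ \cite{BM}. We do not treat rates of convergence, the boundary regimes of \cite[Theorems 2 and 3]{KM}, or the weighted Fisher information.

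Below, $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is large enough where necessary.

\section{Asymptotics of the likelihood ratio and of the prior}

Write $\theta=\alpha+u/\sqrt n$ and $K_n=\sqrt n(K-\alpha)$, and put
\begin{equation}
L_n(u)=\prod_{i=1}^n\frac{p_\theta(X_i)}{p_\alpha(X_i)},\qquad
G_n(u)=e^{u^{\rT}\Delta_n-u^{\rT}Iu/2},\qquad
\Delta_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\ell_\theta(X_i).
\end{equation}
Set $L_n(u)=0$ if $\theta\notin\Theta$. Since $\Delta_n=O_\PP(1)$, the suprema of $G_n$ and $1/G_n$ over a fixed ball are $O_\PP(1)$. For every statistic $\xi\ge0$,
\begin{equation}
\E[L_n(u)\xi]\le\E_\theta\xi .
\label{change}
\end{equation}

We use three standard results.
\begin{enumerate}
\item Local asymptotic normality \cite[Theorem 7.2]{vdV}: if $u_n\to u$, then $L_n(u_n)/G_n(u)\toP1$.
\item The Marcinkiewicz--Zygmund inequality: for i.i.d.\ centred random vectors $\xi_i$ and $r\ge2$,
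\begin{equation}
\E\Big|n^{-1/2}\sum_{i\le n}\xi_i\Big|^r\le C_r\,\E|\xi_1|^r .
\label{mz}
\end{equation}
\item The Sobolev inequality \cite[Theorem 4.12]{AF}: if $1\le q<\infty$, $(d-m)q\le d$, and $O$ is a ball or $\R^d$, then
\begin{equation}
\|V\|^m_{L^{mq}(O)}\le C\int_O\big(|V|^m+|\nabla V|^m\big),\qquad V\in W^{1,m}(O).
\label{sob}
\end{equation}
\end{enumerate}

\begin{remark}\label{mtwo}
Condition {\rm(R)} implies {\rm(M$_2$)}. Let $\theta_k\to\theta$ and $N_k\to\infty$, and pass to a subsequence along which $s_{\theta_k}$ and $\dot s_{\theta_k}$ converge a.e. The functions $|\dot s_{\theta_k}|^2\one\{2|\dot s_{\theta_k}|>N_ks_{\theta_k}\}$ tend to zero a.e., because $\dot s_\theta=0$ where $s_\theta=0$. They are dominated by the $L^1$-convergent sequence $|\dot s_{\theta_k}|^2$, so their integrals tend to zero.
\end{remark}

\begin{proposition}\label{lik}
Assume {\rm(M$_m$)}, and let $1\le q<\infty$ satisfy $(d-m)q\le d$. Let $R>0$.

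\textbf{(a)} For any non-random probability measures $\lambda_n$ on $B_R$,
$$\int|L_n-G_n|\dd\lambda_n\toP0 .$$

\textbf{(b)} $\int_{B_R}|L_n-G_n|^q\dd u\toP0$.

\textbf{(c)} There are $\kappa>0$ and RVs $\tau_n\ge0$ with $\sup_n\E\tau_n^2<\infty$ such that
\begin{align}
\E\big[e^{-\tau_n}L_n(u)\big]&\le Ce^{-2\kappa|u|^2},\qquad u\in K_n,\label{tail1}\\
\E\big[e^{-\tau_n}J_n\big]&\le C,\qquad\text{where }J_n=\big\|e^{\kappa|u|^2}L_n\big\|_{L^q(K_n)}.\label{tailq}
\end{align}
\end{proposition}

\begin{proof}
\textbf{(a)} Let $u_n\to u$. The non-negative RVs $L_n(u_n)$ have mean at most one and converge in law to a log-normal RV of mean one. Hence they are uniformly integrable. Every sequence in $B_R$ has a convergent subsequence, so
\begin{equation}
\lim_{N\to\infty}\limsup_{n\to\infty}\sup_{u\in B_R}\E[L_n(u);\,L_n(u)>N]=0 .
\label{ui}
\end{equation}
For the same reason, $\sup_{u\in B_R}\E[\,|L_n(u)-G_n(u)|;\,|\Delta_n|\le M]\to0$ for each $M$. Integrate with respect to $\lambda_n$ and let $M\to\infty$.

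\textbf{(b)} We first show that a.s.\ $Y_n=L_n^{1/m}$ belongs to $W^{1,m}_{\rm loc}$ on $\sqrt n(\Theta-\alpha)$, with
\begin{equation}
\nabla Y_n(u)=\tfrac1m\,Y_n(u)\Delta_n(u).
\label{grad}
\end{equation}
Take a jointly measurable version of the continuous map $\dot s_\theta$. The map $\theta\mapsto\prod_is_\theta(x_i)$ is continuously differentiable into $L^2(\mu^n)$, with gradient $\frac12\prod_is_\theta(x_i)\sum_i\ell_\theta(x_i)$. So integration by parts against a test function of $\theta$ holds as an identity in $L^2(\mu^n)$. By Fubini's theorem, applied to a countable dense family of test functions, it holds for a.e.\ sample and all test functions. Dividing by $\prod_is_\alpha(X_i)$, we find that $L_n^{1/2}$ has the weak gradient $\frac12L_n^{1/2}\Delta_n(u)$.

By the chain rule, the gradient of $(L_n^{1/2}+\varepsilon)^{2/m}$ is bounded in modulus by $Y_n|\Delta_n(u)|/m$, and it tends to the right side of (\ref{grad}) as $\varepsilon\to0$. The function $Y_n(1+|\Delta_n(u)|)$ is a.s.\ in $L^m_{\rm loc}$, by (\ref{change}), (\ref{mz}) and (M$_m$). Dominated convergence gives (\ref{grad}).

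Next, split $\ell_\theta$ into a centred truncation at a high level and a remainder. Apply (\ref{mz}) with $r=2m$ to the first part and with $r=m$ to the second. By (M$_m$), this shows that $|\Delta_n(u)|^m$ is uniformly integrable under $\E_\theta$, uniformly in $n$ and in $\theta\in K$.

Put $V=(Y_n-N)_+$. By (\ref{grad}) and (\ref{change}), for every $M$,
\begin{align*}
\E\big[|V|^m+|\nabla V|^m\big]&\le\E\big[L_n(u)(1+|\Delta_n(u)|^m);\,L_n(u)>N^m\big]\\
&\le(1+M^m)\,\E[L_n(u);\,L_n(u)>N^m]+\E_\theta\big[1+|\Delta_n(u)|^m;\,|\Delta_n(u)|>M\big].
\end{align*}
Integrate over $B_R$, and let $n$, $N$ and $M$ tend to infinity in this order. By (\ref{ui}) the bound tends to zero. Since $Y_n\le2V$ on $\{Y_n>2N\}$, inequality (\ref{sob}) gives
\begin{equation}
\lim_{N\to\infty}\limsup_{n\to\infty}\E\big\|L_n\one\{L_n>N\}\big\|_{L^q(B_R)}=0 .
\label{uiq}
\end{equation}
On the event $\sup_{B_R}G_n\le N$ we have, on $B_R$,
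$$|L_n-G_n|^q\le N^{q-1}|L_n-G_n|+L_n^q\one\{L_n>N\}.$$
So (b) follows from (a) and (\ref{uiq}).

\textbf{(c)} Take $\chi\in C_c^\infty(\Theta)$ equal to one on $K$, and let $K'$ be its support. There is a vector statistic $T(x)$ such that
\begin{equation}
|T|\le1,\qquad\E_\alpha T=0,\qquad|\E_\theta T|\ge c|\theta-\alpha|\quad\text{for }\theta\in K'.
\label{test}
\end{equation}
Near $\alpha$ we use the truncated score $g=\ell_\alpha\one\{|\ell_\alpha|\le N\}$, as in \cite[Lemma 10.3]{vdV}. The derivative of $\E_\theta g$ at $\alpha$ is $\E_\alpha[g\ell_\alpha^{\rT}]$, which is non-singular for large $N$. Each other point of $K'$ is distinguished from $\alpha$ by the probability of some event, and so is a neighbourhood of that point. By compactness, finitely many events suffice. Appending their indicators to $g$, centring and rescaling, we get (\ref{test}).

Put $\tau_n=|\sum_{i\le n}T(X_i)|^2/(2n)$. Then $\E\tau_n^2\le C$ by (\ref{mz}). Fix $\theta\in K'$, and let $v=\E_\theta T$ and $a=\E_\theta e^{-v^{\rT}T/2}$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,
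$$e^{-1/2}\le a\le1-|v|^2/4\le e^{-|v|^2/4}.$$
Let $Q$ be the law with PDF $a^{-1}e^{-v^{\rT}T/2}p_\theta$. We have $\E_Q|\ell_\theta|^m\le C$ and
$$|\E_Q\ell_\theta|=a^{-1}\big|\E_\theta[(e^{-v^{\rT}T/2}-1)\ell_\theta]\big|\le C|v| .$$
Hence $\E_Q|\Delta_n(u)|^m\le C(1+(\sqrt n|v|)^m)$ for a sample from $Q$, by (\ref{mz}). Also $\frac12v^{\rT}\sum_iT(X_i)\le n|v|^2/8+\tau_n$. Using (\ref{change}) and then (\ref{test}), we obtain for some $\kappa>0$
\begin{equation}
\begin{split}
\E\big[e^{-\tau_n}L_n(u)(1+|\Delta_n(u)|^m)\big]&\le e^{n|v|^2/8}a^n\,\E_Q\big[1+|\Delta_n(u)|^m\big]\\
&\le Ce^{-n|v|^2/16}\le Ce^{-2\kappa|u|^2}.
\end{split}
\label{energy}
\end{equation}
This contains (\ref{tail1}). Finally, let $V(u)=\chi(\alpha+u/\sqrt n)\,e^{\kappa|u|^2/m}\,Y_n(u)$. By (\ref{grad}),
$$|V|^m+|\nabla V|^m\le C(1+|u|^m)\,e^{\kappa|u|^2}L_n(u)\,(1+|\Delta_n(u)|^m)\,\one\{\theta\in K'\}.$$
Since $J_n\le\|V\|^m_{L^{mq}(\R^d)}$, inequalities (\ref{sob}) and (\ref{energy}) give (\ref{tailq}).
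\end{proof}

We turn to the prior. Put
$$\Pi(r)=\int_{\alpha+B_r}w,\qquad\rho_n(u)=\frac{w(\alpha+u/\sqrt n)}{\bar w(n^{-1/2})},$$
so that $\rho_n$ has average one on $B_1$. If $a$ is the average of $\rho_n$ on $B_R$, a direct computation gives
\begin{equation}
\frac1{|B_R|}\int_{B_R}\Phi(\rho_n)=a\,\delta(R/\sqrt n)+\Phi(a).
\label{chain}
\end{equation}
We call $w$ \textit{doubling} at $\alpha$ if $\Pi(2r)\le C\Pi(r)$ for all small $r$. As $\Pi$ is positive, bounded and non-decreasing, the inequality then holds for all $r>0$ with a larger constant.

\begin{proposition}\label{prior}
Let $\kappa>0$ and $R>0$.

\textbf{(a)} If $w$ is doubling at $\alpha$, then $\int e^{-\kappa|u|^2}\rho_n\le C$, and $\int\rho_n(1+|u|^2+\log^+\rho_n)$ grows at most polynomially in $n$.

\textbf{(b)} If $w$ is flat at $\alpha$, then it is doubling at $\alpha$, and
$$\int_{B_R}\big(\Phi(\rho_n)+|\rho_n-1|\big)\to0,\qquad\int_{K_n}e^{-\kappa|u|^2}\rho_n(1+\log^+\rho_n)\le C .$$
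\end{proposition}

\begin{proof}
\textbf{(a)} Iterating the doubling inequality, we find $k$ such that $\Pi(\lambda r)\le C\lambda^k\Pi(r)$ for all $\lambda\ge1$ and $r>0$. Thus $\int_{B_\lambda}\rho_n\le C\lambda^k$, and the first claim follows by summing over shells. We also get $\bar w(n^{-1/2})\ge cn^{-k/2}$. The second claim follows from this and (W) after returning to the variable $\theta$.

\textbf{(b)} By Pinsker's inequality, $\Pi(\lambda r)/\Pi(r)\to\lambda^d$ as $r\to0$ for each $\lambda\in(0,1)$, and therefore for each $\lambda>0$. So $w$ is doubling, and $a\to1$ in (\ref{chain}) for fixed $R$. This gives $\int_{B_R}\Phi(\rho_n)\to0$. The bound $|t-1|\le\varepsilon+C_\varepsilon\Phi(t)$ then gives $\int_{B_R}|\rho_n-1|\to0$.

The function $\delta$ is bounded on every interval $(0,r_0]$, since $\delta(0+)=0$ and $\int w\log^+w<\infty$. We have $t(1+\log^+t)\le\Phi(t)+2t$. By (\ref{chain}) and the proof of (a), the integral $\int_{B_\lambda}\rho_n(1+\log^+\rho_n)$ is at most a fixed polynomial in $\lambda$ for $1\le\lambda\le r_0\sqrt n$. Choose $r_0$ with $K\subset\alpha+B_{r_0-1}$ and sum over shells.
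\end{proof}

Put $U_n=L_n\rho_n$, $N_n=\int U_n$ and $c_n=\int G_n$. Then $F_n=U_n/N_n$ is the posterior PDF of $u$, and $g_n=G_n/c_n$ is a Gaussian PDF. The affine map
\begin{equation}
z=I^{1/2}u-I^{-1/2}\Delta_n
\label{affine}
\end{equation}
takes $F_n$ to $\tilde f_n$ and $g_n$ to $\varphi$. Both $c_n$ and $1/c_n$ are $O_\PP(1)$. For orders $\nu\ne1$ we use the following condition on the prior.
\begin{itemize}
\item[\textbf{(P$_\nu$)}] $w$ is bounded, $\int w^\nu<\infty$, and $\alpha$ is a Lebesgue point of $w$ with $w(\alpha)>0$.
\end{itemize}
Under (P$_\nu$) the functions $\rho_n$ are uniformly bounded. Also $w$ is flat at $\alpha$, since $\Phi(t)\le C|t-1|$ on bounded intervals.

\begin{proposition}\label{main}
Let $A\ge0$ and $\Omega_n(u)=\exp(A\min(|u|,\sqrt n))$. Then
\begin{equation}
\int_{\R^d}\Omega_n\,|\psi(U_n)-\psi(G_n)|\dd u\toP0
\label{conv}
\end{equation}
in each of the following cases:

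\textbf{(a)} $\psi(t)=t$ or $\psi(t)=t\log t$, and $w$ is flat at $\alpha$;

\textbf{(b)} $\psi(t)=t^\nu$, conditions {\rm(P$_\nu$)} and {\rm(M$_m$)} hold, and $(d-m)\nu\le d$.
\end{proposition}

\begin{proof}
In case (a) take $m=2$ and $q=1+2/d$. In case (b) take $q=\max(\nu,1)$. Proposition \ref{lik} applies in both cases. We claim that there is $\sigma>0$ such that, for all $L,y\ge0$ and all values $\rho$ of the functions $\rho_n$,
\begin{equation}
|\psi(L\rho)|\le C\big(e^yL\rho(1+\log^+\rho)+L^q+e^{-\sigma y}\big).
\label{point}
\end{equation}
This is clear for $\psi(t)=t$. For $t^\nu$ with $\nu>1$ it follows from the boundedness of $\rho_n$. For $\nu<1$ it follows from $t^\nu\le e^yt+e^{-\nu y}$. The same bound covers the negative part of $t\log t$, which is at most $t^{1/2}$.

For the positive part of $t\log t$ there are two cases. If $L\le\rho^{2/(q-1)}$, then $\log^+(L\rho)\le C\log^+\rho$. Otherwise $L\rho\le L^{(q+1)/2}$, and $t\log^+t\le Ct^{2q/(q+1)}$ gives the bound $CL^q$. This proves (\ref{point}). We now fix $R$ and split the integral in (\ref{conv}) into three parts.

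\textit{The ball $B_R$.} Here $\Omega_n$ is bounded. Let $E_n=B_R\cap\{\rho_n>2\}$. By Proposition \ref{prior}(b),
$$|E_n|+\int_{E_n}\rho_n(1+\log\rho_n)\le C\int_{B_R}\Phi(\rho_n)\to0 .$$
Now (\ref{point}) with $y=0$, (\ref{tail1}) and Proposition \ref{lik}(b) give $\int_{E_n}|\psi(U_n)|\toP0$. Clearly also $\int_{E_n}|\psi(G_n)|\toP0$.

On $B_R\setminus E_n$ we have $|U_n-G_n|\le2|L_n-G_n|+G_n|\rho_n-1|$ and $|\rho_n-1|\le1$. So the integral of $|U_n-G_n|^q$ over this set is $o_\PP(1)$. The function $\psi$ is continuous and $|\psi(s)|\le C(1+s^q)$. Hence, for all $\varepsilon,M>0$,
$$|\psi(s)-\psi(t)|\le\varepsilon+C_{\varepsilon,M}|s-t|^q,\qquad s\ge0,\quad0\le t\le M .$$
It follows that the contribution of $B_R$ is $o_\PP(1)$.

\textit{The set $K_n\setminus B_R$.} Use (\ref{point}) with $y=\kappa|u|^2/2$. Its first term is controlled by (\ref{tail1}) and Proposition \ref{prior}(b), and its second term by (\ref{tailq}). Since $\tau_n=O_\PP(1)$, we get
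$$\int_{K_n}|u|\,e^{A|u|}\,|\psi(U_n)|=O_\PP(1).$$
The same bound holds for $G_n$ on the whole of $\R^d$. So this set contributes at most $O_\PP(1)/R$, where the $O_\PP(1)$ term does not depend on $R$.

\textit{The complement of $K_n$.} Here $|u|\ge c\sqrt n$, so the term with $G_n$ is $o_\PP(1)$. With probability tending to one, $U_n\le e^{-cn}\rho_n$ on this set. Then $U_n^\nu\le e^{-c\nu n}\rho_n^\nu$. The inequality $-t\log t\le ty+e^{-y}$ with $y=|u|^2$ also gives
$$|U_n\log U_n|\le e^{-cn}\rho_n(\log^+\rho_n+|u|^2)+e^{-|u|^2}.$$
For the term $e^{-|u|^2}$ use $\Omega_n\le e^{A|u|}$. For the other terms use $\Omega_n\le e^{A\sqrt n}$ together with Proposition \ref{prior}(a), or with $\int\rho_n^\nu\le Cn^{d/2}$ in case (b). The contribution is $o_\PP(1)$.

Letting $n\to\infty$ and then $R\to\infty$ proves (\ref{conv}).
\end{proof}

\section{Asymptotics of Shannon's entropy of the posterior}

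We write $\tilde f_n\Rightarrow\varphi$ if $\int g\tilde f_n\toP\int g\varphi$ for every bounded continuous function $g$.

\begin{theorem}\label{shannon}
Assume {\rm(R)} and {\rm(W)}.

\textbf{(a)} The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $w$ is flat at $\alpha$;
\item[\rm(ii)] $\tilde f_n\Rightarrow\varphi$ and $h(\tilde f_n)\toP\frac d2\log(2\pi e)$;
\item[\rm(iii)] $\D(\tilde f_n\|\varphi)\toP0$.
\end{itemize}

\textbf{(b)} Every prior with $\int w\log^+w<\infty$ is flat at $w$-almost every point.

\textbf{(c)} If $w$ is bounded, has compact support in $\Theta$, and $\alpha$ is a Lebesgue point with $w(\alpha)>0$, then
$$\lim_{n\to\infty}\E\,\D(\tilde f_n\|\varphi)=0,\qquad\lim_{n\to\infty}\E\Big|h(\tilde f_n)-\frac d2\log(2\pi e)\Big|=0 .$$
\end{theorem}

\begin{proof}
\textbf{(a)} By (W) and (\ref{change}), the posterior a.s.\ has a finite second moment. Therefore
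\begin{equation}
\D(\tilde f_n\|\varphi)=-h(\tilde f_n)+\frac d2\log(2\pi)+\frac12\int|z|^2\tilde f_n .
\label{ident}
\end{equation}

(i)$\,\Rightarrow\,$(ii). Apply Proposition \ref{main}(a) with $A=0$. The case $\psi(t)=t$ gives $N_n=c_n+o_\PP(1)$ and $\int|F_n-g_n|\toP0$. The case $\psi(t)=t\log t$ gives
$$h(F_n)=\log N_n-\frac1{N_n}\int U_n\log U_n=h(g_n)+o_\PP(1).$$
The map (\ref{affine}) changes both entropies by the same constant, so (ii) holds.

(ii)$\,\Rightarrow\,$(iii). We first show that $w$ is doubling. By weak convergence and tightness of $\Delta_n$, there is $R$ such that, for large $n$, we have $N_n\le2\int_{B_R}U_n$ with probability at least $1/2$. Apply Proposition \ref{lik}(a) to $\rho_n$ normalized on $B_R$ and on $B_{4R}$. For suitable constants, the inequalities
$$\int_{B_R}U_n\le C\int_{B_R}\rho_n,\qquad\int_{B_{4R}}U_n\ge c\int_{B_{4R}}\rho_n$$
hold together with probability greater than $1/2$. The two events intersect, which gives the non-random inequality $\Pi(4R/\sqrt n)\le C\,\Pi(R/\sqrt n)$. For small $r$, choose $n$ with $R/\sqrt n\le r\le2R/\sqrt n$. Then $\Pi(2r)\le C\Pi(r)$.

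Proposition \ref{lik}(a) also gives $N_n\ge|B_1|\inf_{B_1}G_n-o_\PP(1)$, so $1/N_n=O_\PP(1)$. By (\ref{tail1}), (W) and Proposition \ref{prior}(a),
$$\int_{K_n}|u|^4F_n=O_\PP(1),\qquad\int_{\R^d\setminus K_n}(1+|u|^2)F_n=o_\PP(1).$$
Hence $\int_{|z|>M}|z|^2\tilde f_n\le O_\PP(1)/M^2+o_\PP(1)$, where the random terms do not depend on $M$. Together with weak convergence this yields $\int|z|^2\tilde f_n\toP d$. Now (iii) follows from (\ref{ident}).

(iii)$\,\Rightarrow\,$(i). Put $\zeta_n=N_n/c_n$. Pinsker's inequality and Proposition \ref{lik}(a) give, respectively,
\begin{equation}
\int|U_n/\zeta_n-G_n|\toP0,\qquad\int_{B_1}|U_n-G_n\rho_n|\toP0 .
\label{two}
\end{equation}
Both $\int_{B_1}G_n$ and $\int_{B_1}G_n\rho_n$ lie between $|B_1|\inf_{B_1}G_n$ and $|B_1|\sup_{B_1}G_n$. So $\zeta_n=O_\PP(1)$, and then (\ref{two}) gives $\int_{B_1}|\rho_n-\zeta_n|\toP0$. Since $\rho_n$ has average one on $B_1$,
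\begin{equation}
\zeta_n\toP1,\qquad\int_{B_1}|\rho_n-1|\to0 .
\label{lone}
\end{equation}

Let $E_n=B_1\cap\{\rho_n>100\}$ and $e_n=\int_{E_n}\rho_n\log\rho_n<\infty$. We show that $e_n\to0$, and may assume $e_n>0$. Let $\lambda_n$ have the PDF $e_n^{-1}\one_{E_n}\rho_n\log\rho_n$. By Proposition \ref{lik}(a), $\lambda_n\{L_n\ge G_n/2\}\toP1$.

If $\zeta_n\le3/2$, then $F_n/g_n\ge\rho_n/3$ on the set $\{L_n\ge G_n/2\}$. The function $\Phi$ increases on $[1,\infty)$, and $\Phi(\rho/3)\ge\frac16\rho\log\rho$ for $\rho>100$. So, with probability tending to one,
$$\D(\tilde f_n\|\varphi)=\int g_n\,\Phi(F_n/g_n)\ge\frac{e_n}{12}\,\inf_{B_1}g_n .$$
Thus $e_n\to0$. By (\ref{lone}),
$$\int_{B_1}\Phi(\rho_n)\le C\int_{B_1}|\rho_n-1|+e_n\to0 .$$
Every small $r$ equals $R/\sqrt n$ for some $R\in[1/2,1]$ and some large $n$. In (\ref{chain}) we have $a\to1$ uniformly in such $R$, by (\ref{lone}). Hence $\delta(r)\to0$.

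\textbf{(b)} The functions $w$ and $w\log w$ are locally integrable, and
$$\delta(r)=\frac1{\bar w(r)|B_r|}\int_{\alpha+B_r}w\log w-\log\bar w(r).$$
This tends to zero at every common Lebesgue point of the two functions at which $w>0$.

\textbf{(c)} The prior is flat at $\alpha$, so by (a) it suffices to prove uniform integrability. Let $K$ contain the support of $w$, and take $m=2$ and $q=1+2/d$. Since $\rho_n\le C$, we have $\|U_n\|_q\le CJ_n$. H\"older's inequality gives $\int e^{\kappa|u|^2/2}U_n\le CJ_n$. By Jensen's inequality,
$$-h(F_n)\le\frac q{q-1}\log\frac{CJ_n}{N_n},\qquad\frac\kappa2\int|u|^2F_n\le\log\frac{CJ_n}{N_n}.$$
Using (\ref{ident}) and $\D\ge0$, we obtain
$$\D(\tilde f_n\|\varphi)+|h(\tilde f_n)|\le C\Big(1+|\Delta_n|^2+\tau_n+\log^+(e^{-\tau_n}J_n)+\log^+\frac1{N_n}\Big).$$
The sequence $|\Delta_n|^2$ is uniformly integrable, because it converges in law to a RV with the same mean. The next two terms are bounded in $L^2(\PP)$ by Proposition \ref{lik}(c).

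For the last term we argue as in \cite[Section I.5]{IH}. For $|u|\le1$,
$$\E\big(L_n(u)^{1/2}-1\big)^2\le n\|s_\theta-s_\alpha\|^2_{L^2(\mu)}\le C|u|^2 .$$
Let $0<r\le1$, and let $\lambda$ be the probability measure on $B_r$ with density proportional to $\rho_n$. Outside an event of probability $Cr^2$ we have $\int(L_n^{1/2}-1)^2\dd\lambda\le1/4$, and then $N_n\ge\frac14\int_{B_r}\rho_n\ge cr^d$. So $\PP(N_n<cr^d)\le Cr^2$, and the RVs $\log^+(1/N_n)$ have uniformly exponential tails.
\end{proof}

\begin{remark}
A flat prior may vanish or be unbounded at $\alpha$. Examples are the PDFs proportional to $|\log|\theta-\alpha||^{\pm1}$ near $\alpha$.
\end{remark}

\section{Asymptotics of weighted entropies of the posterior}

Let $\eta:\Theta\to\R$ be measurable, bounded above and differentiable at $\alpha$. Let $t_n\ge0$ satisfy $t_n/\sqrt n\to t\in[0,\infty)$. Consider the weight function
\begin{equation}
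\phi=\phi^{(n)}(\theta)=\Lambda_ne^{t_n\eta(\theta)},
\label{weight}
\end{equation}
where $\Lambda_n$ is determined by $\int\phi^{(n)}f_n=1$. It emphasizes the values of $\theta$ at which $\eta$ is large. Put
\begin{equation}
\beta=t^2\,\nabla\eta(\alpha)^{\rT}I^{-1}\nabla\eta(\alpha).
\end{equation}

\begin{theorem}\label{weighted}
Assume {\rm(R)} and {\rm(W)}, and let the weight be given by {\rm(\ref{weight})}.

\textbf{(a)} If $w$ is flat at $\alpha$, then
\begin{equation}
h^\phi(f_n)-\frac12\log\frac{(2\pi e)^d}{n^d\det I}\toP\frac\beta2 .
\end{equation}

\textbf{(b)} If {\rm(P$_\nu$)} and {\rm(M$_m$)} hold and $(d-m)\nu\le d$, then
\begin{equation}
H^\phi_\nu(f_n)-\frac12\log\frac{(2\pi)^d}{n^d\det I}\toP-\frac{d\log\nu}{2(1-\nu)}+\frac\beta{2\nu}.
\end{equation}
In particular, taking $t_n=0$, we have $H_\nu(\tilde f_n)\toP H_\nu(\varphi)$.

\textbf{(c)} Under the conditions of {\rm(b)},
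\begin{equation}
S^\phi_\nu(f_n)=\frac1{\nu-1}\left[1-\frac{1+o_\PP(1)}{\nu^{d/2}}\Big(\frac{(2\pi)^d}{n^d\det I}\Big)^{\frac{1-\nu}2}\exp\Big(\frac{(1-\nu)\beta}{2\nu}\Big)\right].
\end{equation}
\end{theorem}

\begin{proof}
Put $\omega_n(u)=\exp\{t_n(\eta(\theta)-\eta(\alpha))\}$ for $\theta=\alpha+u/\sqrt n\in\Theta$, and $\omega_n(u)=0$ otherwise. The assumptions give $\eta(\theta)-\eta(\alpha)\le C\min(|\theta-\alpha|,1)$. So $\omega_n\le\Omega_n$ for some $A$. Also $\omega_n(u)\to\omega(u)=\exp(t\,u^{\rT}\nabla\eta(\alpha))$ pointwise. Proposition \ref{main}, and dominated convergence on the events $|\Delta_n|\le M$, give
\begin{equation}
\int\omega_n\psi(U_n)=\int\omega\,\psi(G_n)+o_\PP(1)
\label{replace}
\end{equation}
for each $\psi$ to which that proposition applies. Similarly $N_n=c_n+o_\PP(1)$. The integrals on the right of (\ref{replace}) are continuous functions of $\Delta_n$, and they are positive for $\psi(s)=s$ and $\psi(s)=s^\nu$. Since $\Delta_n$ is tight, (\ref{replace}) may be used inside the ratios and logarithms below.

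In the coordinates (\ref{affine}), the function $\omega/\int\omega g_n$ becomes $e^{b^{\rT}z-\beta/2}$, where $b=tI^{-1/2}\nabla\eta(\alpha)$ and $|b|^2=\beta$.

\textbf{(a)} We have $f_n=n^{d/2}U_n/N_n$ and $\phi^{(n)}=\omega_nN_n/\int\omega_nU_n$. Hence
\begin{align*}
h^\phi(f_n)+\frac d2\log n&=\log N_n-\frac{\int\omega_nU_n\log U_n}{\int\omega_nU_n}
=-\frac{\int\omega g_n\log g_n}{\int\omega g_n}+o_\PP(1)\\
&=-\frac12\log\det I-\int\varphi(z-b)\log\varphi(z)\dd z+o_\PP(1).
\end{align*}
The last integral equals $-\frac d2\log(2\pi e)-\frac\beta2$.

\textbf{(b)} In the same way,
$$n^{d(1-\nu)/2}\int\phi^{(n)}f_n^\nu=N_n^{1-\nu}\,\frac{\int\omega_nU_n^\nu}{\int\omega_nU_n}
\toP(\det I)^{\frac{\nu-1}2}\int e^{b^{\rT}z-\beta/2}\varphi(z)^\nu\dd z .$$
The last integral equals $(2\pi)^{d(1-\nu)/2}\nu^{-d/2}\exp((1-\nu)\beta/(2\nu))$. Take logarithms and divide by $1-\nu$.

\textbf{(c)} This follows from (b) and the identity $1-(\nu-1)S_\nu^\phi=\exp((1-\nu)H_\nu^\phi)$.
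\end{proof}

We now return to the binary trials of \cite{KM}. Here $\Theta=(0,1)$, $I^{-1}=\alpha(1-\alpha)$, and after $x$ successes $\tilde Z^{(n)}=\sqrt{nI}\,(Z^{(n)}-x/n)$.

\begin{theorem}\label{binary}
Let $w$ be a PDF on $(0,1)$ with $\int w\log^+w<\infty$, and let $\alpha\in(0,1)$ lie in its support. Let $x=x(n)=\alpha n+O(\sqrt n)$ be non-random. Then Theorem {\rm\ref{shannon}(a)} and Theorem {\rm\ref{weighted}} hold with ordinary limits. Parts {\rm(b)} and {\rm(c)} of Theorem {\rm\ref{weighted}} hold for every order $\nu$ for which {\rm(P$_\nu$)} holds.
\end{theorem}

\begin{proof}
The sequence $\Delta_n=I(x-\alpha n)/\sqrt n$ is bounded. Let $D(\cdot\|\cdot)$ denote the divergence between two Bernoulli laws. By Pinsker's inequality,
\begin{equation}
\log L_n(u)=nD(x/n\|\alpha)-nD(x/n\|\theta)\le C-2n(\theta-x/n)^2\le C-u^2 .
\label{bern}
\end{equation}
Taylor's formula gives $L_n-G_n\to0$ uniformly on bounded sets. So the conclusions of Proposition \ref{lik} hold for every $q$, with $\tau_n=0$ and $\kappa=1/2$. Condition (W) holds for any compact neighbourhood $K$ of $\alpha$. The proofs of Proposition \ref{main}, Theorem \ref{shannon}(a) and Theorem \ref{weighted} use the data only through these facts.
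\end{proof}

\begin{remark}
Take $w\equiv1$, $x=\lfloor\alpha n\rfloor$, $t_n=\sqrt n$ and $\eta(p)=\gamma\log p+(1-\gamma)\log(1-p)$. Then $\beta=(\alpha-\gamma)^2/(\alpha(1-\alpha))$, and we recover the limits as $n\to\infty$ in Theorem {\rm1}, Proposition {\rm1} and Theorem {\rm4(b)} of {\rm\cite{KM}}. Centring at $\alpha$, as is done there, only shifts $\tilde Z^{(n)}$ by $O(n^{-1/2})$.
\end{remark}

\begin{remark}
Flatness is a real restriction even for binary trials. Let $\alpha=1/2$, and let $w$ be proportional to $1+\sum_{k\ge2}e^{3^k}\one_{A_k}$, where $A_k$ is the interval of length $4^{-k}e^{-3^k}$ with left end $\alpha+2^{-k}$. This prior has finite entropy, and $\alpha$ is a Lebesgue point with $w(\alpha)>0$. Hence $\int e^{-u^2}|\rho_n-1|\to0$, and by {\rm(\ref{bern})} $\tilde f_n\to\varphi$ in total variation. However, $\delta(2^{1-k})\ge c(3/2)^k$. So $h(\tilde f_n)$ does not tend to $h(\varphi)$.
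\end{remark}

\section{Sharpness of the conditions on the model}

In both examples below, $p_\theta(x)$ is positive and infinitely differentiable in $\theta$, and the true value is $\alpha=0$. The priors satisfy (W) and (P$_\nu$) for every $\nu$.

\begin{theorem}\label{sharp}
\textbf{(a)} Let $2\le m<d$. There is a model on $\Theta=\R^d$ satisfying {\rm(R)} and {\rm(M$_m$)} with the following property. Let $w$ be any bounded, compactly supported prior that is continuous and positive at $0$. For every $\nu>d/(d-m)$, the entropy $H_\nu(\tilde f_n)$ is finite for all $n$, and
$$H_\nu(\tilde f_n)\toP-\infty .$$

\textbf{(b)} There is a model on $\Theta=(-1,1)$ that satisfies all of {\rm(R)} except continuity of $\dot s_\theta$ at $0$, and for which the uniform prior on $[-\frac12,\frac12]$ gives
$$\int|\tilde f_n-\varphi|\toP0,\qquad h(\tilde f_n)\toP-\infty .$$
\end{theorem}

\begin{proof}
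Let $\chi$ be a smooth function with $\one_{B_1}\le\chi\le\one_{B_2}$. Write $\mathcal L_n(\theta)=\prod_ip_\theta(X_i)/p_0(X_i)$. Then $f_n=\mathcal L_nw/\int\mathcal L_nw$, and $\int\mathcal L_nw=O_\PP(1)$ by (\ref{change}).

\textbf{(a)} For $v\ge1$ and $y\in\R^d$, define
$$k_v(y)=e^{(d-m)v/m}\chi(e^vy),\qquad g_v(y)=a_v\,\varphi(y)\,(1+k_v(y))^m,$$
where $a_v$ makes $g_v$ a PDF. By scaling, $\int k_v^m\le Ce^{-mv}$ and $\int|\nabla k_v|^m=\int|\nabla\chi|^m$. In particular $c\le a_v\le1$. An observation is a pair $X=(V,Y)$, where $\PP(V>v)=v^{-1/2}$ for $v\ge1$. Given $V=v$, the vector $Y$ has the PDF $g_v(y-\theta)$.

The score is $y-m\nabla k_v(y)/(1+k_v(y))$, evaluated at $v=V$ and $y=Y-\theta$. Its $m$-th moment given $V=v$ is at most
$$C\int|y|^mg_v+C\int|\nabla k_v|^m\le C,$$
and its law under $p_\theta$ does not depend on $\theta$. This gives (M$_m$).

The same bound shows that $\nabla_y\sqrt{g_v(y)}$ belongs to $L^2(\mu)$, where $\mu$ is the product of the law of $V$ and Lebesgue measure. Translations in $y$ act continuously on $L^2(\mu)$, so $s_\theta$ is continuously differentiable. A non-zero element of $L^2(\R^d)$ is neither periodic nor constant in any direction. Hence the model is identifiable and $I$ is non-singular, and (R) holds. Each $f_n$ is bounded with compact support, so its entropies are finite.

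Choose $r>0$ such that $w\ge c$ on $B_{2r}$. Each observation satisfies $|Y|<r$ and $V>n^{3/2}$ with probability at least $cn^{-3/4}$. So, with probability tending to one, some observation $(V_j,Y_j)$ with $j\le n$ does. If $|\theta-Y_j|<e^{-V_j}$, then $\theta\in B_{2r}$ and
$$\log\mathcal L_n(\theta)\ge(d-m)V_j-2r\Big|\sum_{i\le n}Y_i\Big|-2nr^2-m\sum_{i\le n}\log(1+k_{V_i}(Y_i)).$$
Given $V=v$, the mean of $\log(1+k_v(Y))$ is at most $Cve^{-mv}\le C$. The last three terms are therefore $O_\PP(n)$. Integrating over the ball of radius $e^{-V_j}$ around $Y_j$, we get
$$\log\int f_n^\nu\ge\big((d-m)\nu-d\big)V_j-O_\PP(n)\ge cn^{3/2}-O_\PP(n).$$
Since $\nu>1$ and $H_\nu(\tilde f_n)=H_\nu(f_n)+O(\log n)$, the claim follows.

\textbf{(b)} For each integer $j\ge1$, choose a smooth $1$-periodic function $g_j\ge0$ with
$$\int_0^1g_j=1,\qquad\int_0^1g_j\one\{g_j\ge e^{j^7}\}\ge\frac12 .$$
Put $a_j(\theta)=\theta^4\chi(j\theta/2)$. An observation is a triple $X=(Y,J,\xi)$. Here $Y\sim\mathcal N(\theta,1)$ is independent of $(J,\xi)$, and $J$ is a positive integer with $\PP(J\ge j)=1/j$. Given $J=j$, the RV $\xi\in[0,1]$ has the PDF
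$$r_j(\theta,\xi)=1-a_j(\theta)+a_j(\theta)\,g_j(\xi-j\theta)\ge1-\theta^4 .$$

Near any $\theta\ne0$, only finitely many $r_j$ differ from one. So $s_\theta$ is continuously differentiable there. At zero we have
$$\int_0^1(\sqrt{r_j}-1)^2\dd\xi\le\int_0^1|r_j-1|\dd\xi\le2\theta^4 .$$
Thus $s_\theta$ is differentiable at zero as well, with score $Y$. The component $Y$ makes the model identifiable and gives $I(\theta)\ge1$. Its sample mean provides uniformly consistent tests of $\theta=0$ against $|\theta|\ge\varepsilon$. Differentiability in quadratic mean with non-singular information, such tests, and a prior continuous and positive at the true value are the hypotheses of \cite[Theorem 10.1]{vdV}. That theorem gives $\int|\tilde f_n-\varphi|\toP0$.

Let $j=\max_{l\le n}J_l$, attained at the index $i$. With probability tending to one, $j\ge2\sqrt n$. For $\theta\in[1/j,2/j]$ we then have $\theta\le n^{-1/2}$ and $a_j(\theta)\ge j^{-4}$, so
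$$\mathcal L_n(\theta)\ge e^{-|\Delta_n|-1/2}\,(1-n^{-2})^n\,j^{-4}g_j(\xi_i-j\theta).$$
Hence $f_n(\theta)\ge b_nj^{-4}g_j(\xi_i-j\theta)$ on this interval, for RVs $b_n>0$ with $1/b_n=O_\PP(1)$.

Let $E$ be the part of the interval where $g_j(\xi_i-j\theta)\ge e^{j^7}$. As $j\theta$ runs through a full period, $\int_Ef_n\ge b_nj^{-5}/2$. With probability tending to one, $\log f_n\ge j^7/2$ on $E$. On the rest of $[-\frac12,\frac12]$ we use $f_n\log f_n\ge-1$. Thus
$$-h(f_n)\ge b_nj^2/4-1\ge b_nn-1,$$
and $h(\tilde f_n)=h(f_n)+\frac12\log n\toP-\infty$.
\end{proof}

\begin{remark}
By Theorems {\rm\ref{weighted}(b)} and {\rm\ref{sharp}(a)} with $m=2$, the limit $H_\nu(\tilde f_n)\toP H_\nu(\varphi)$ holds for all regular $d$-dimensional models and all priors satisfying {\rm(W)} and {\rm(P$_\nu$)} if and only if $(d-2)\nu\le d$. For the entropy of order two, this means $d\le4$.
\end{remark}

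\end{document}
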